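# Braess's Paradox in Sequential Bayesian Learning with a Self-Interested Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn from one another's actions can fall into an information cascade. Wei and Anastasopoulos proposed a remedy: a coordinator who collects private signals and sells recommendations. They exhibited a mechanism that benefits both sides, and remarked that a poorly chosen one might do harm, like the new road in Braess's paradox.

We ask whether the mechanism that the coordinator himself prefers can do harm, and how much. There are two equally likely states, two actions, and conditionally i.i.d. signals from a finite alphabet. Welfare is the agents' gain over an uninformed guess, net of fees and discounted at the coordinator's rate. For the Z-channel we solve his problem in closed form. Learning is efficient without him, but if he is patient enough he pays agents to start a cascade and later sells the information that ends it. The share of welfare lost can approach $1-2/e$. For every signal distribution, however, every mechanism that maximizes his profit leaves the agents at least one third of first-best welfare. Without profit maximization, a truthful mechanism with nonnegative fees can turn nearly perfect learning into nearly pure guessing. The factor $3$ extends to all finite decision problems in which the value per signal is nonincreasing, and it is best possible in that class. In the binary model, the worst factor lies between $e/2$ and $3$.

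## I. Introduction

In sequential social learning, agents decide in turn whether to adopt a product of unknown quality. Each has a private signal and sees what her predecessors did. An action may convey less than the signal behind it. The community can therefore settle into an *information cascade*, in which everyone copies the past and no further signal is used [2]–[4].

Wei and Anastasopoulos [1] add a coordinator to this setting. An agent may sign a contract under which she pays him a fee, reports her signal, and takes the action he recommends. He sees all the reports, while the public sees only the actions, so he has something to sell.

One concern raised in [1] is that such a service could resemble the road in Braess's paradox [5], which each driver gladly uses and which slows everyone down. That paper responds by constructing, for binary symmetric signals, a profitable mechanism that raises welfare. This is not the mechanism the coordinator would choose. His own problem is reduced there to a dynamic program over beliefs, which is left unsolved. We therefore ask: *can a profit-maximizing coordinator, whom every agent is free to ignore, leave the agents worse off than they would be without him? If so, by how much?*

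The freedom to ignore him is weak protection, because an agent who stays out learns from actions that he has shaped. His competitor is the free combination of those actions with the agent's own signal. A cascade makes that signal worthless, so he has a motive to create one. On the other hand, he cannot charge for information without putting it into a public action. The first force produces the paradox, and the second limits it.

### A. Specific Contributions

We keep the model of [1], with its uniform prior, enforced obedience and fees of either sign, but allow any finite signal alphabet. Payoffs are measured from the level of an uninformed guess. Welfare and profit use the same discount factor $\delta$.

- We construct signals for which payoffs without a coordinator tend to at least $1-\varepsilon$, out of a maximum of $1$. A profitable, truthful mechanism with nonnegative fees holds every payoff to at most $\varepsilon$ (Theorem 1).
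- We find an optimal mechanism for every Z-channel and every $\delta$. Above an explicit threshold on $\delta$, every optimal mechanism harms some agents and helps none. Welfare can fall by a factor approaching $e/2$ (Theorem 2).
- We prove that, for every signal distribution, every optimal mechanism leaves the agents at least the fraction $1/(1+2\delta)$ of first-best welfare (Theorem 3).
- We extend this bound to finite decision problems with nonincreasing value per signal. The worst factor in that class is exactly $3$, and outside it the factor is unbounded (Theorem 4). We do not determine the exact factor for the binary model.

### B. Related Literature

The closest work after [1] is by Kuwahara and Sugano [6]. Their seller knows the state, and their buyers have private stakes but no signals. They show that each sale depletes the remaining value of information one for one, and that it is optimal to sell full information without noise. Our telescoping of fees rests on the same imitation argument, which is older in social learning [7]. In our model the buyers have signals, and Theorem 2 shows that noise can then be necessary for optimality. Noise as a defense against leakage goes back to Admati and Pfleiderer [8], where the leakage is through prices. Bose et al. [9] study a monopolist who sells the product itself to a herd.

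Our optimal mechanism pools good news with no news until later agents are just indifferent. This device comes from Bayesian persuasion [10], and benevolent planners use it in [11], [12] to encourage exploration. In [13], a sender designs the private signals to induce a herd on his preferred action. Our coordinator takes the signals as given and has no preferred action.

It was already observed in [2] that public information can hurt some agents, and [14] studies an informational Braess's paradox in routing. Roughgarden and Tardos [15] bound the original paradox by $4/3$ for linear latencies, by comparing equilibrium with the optimum. Theorem 3 makes the same kind of comparison. We know of no earlier bound on the welfare cost of the coordinator of [1].

Section II gives the model. Sections III and IV exhibit harm from suboptimal and from optimal mechanisms. Section V gives the welfare guarantee, Section VI reports numerical values, and Section VII concludes. Proofs are in the Appendix.

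## II. Model

### A. Learning without a Coordinator

The state $W\in\{-1,1\}$ is uniform. Given $W=\pm1$, the signals $Y_1,Y_2,\dots$ are i.i.d. with law $P_\pm$ on a finite alphabet, where $P_+\ne P_-$. We also write $P_\pm$ for probabilities conditional on the state.

Agent $t$ either accepts ($A_t=1$) or rejects ($A_t=-1$), and earns $A_tW$. This is an affine rescaling of the utility in [1], chosen so that an uninformed guess earns zero. For any action $A$,

$$\mathbb E[AW]=P_-(A=-1)-P_+(A=-1).\tag{1}$$

Let $V_t$ be the best expected payoff obtainable from $t$ signals. By (1), it is the total variation distance between $P_+^{\otimes t}$ and $P_-^{\otimes t}$.

In an *equilibrium without a coordinator*, agent $t$ acts optimally given $Y_t$ and the history $A^{t-1}=(A_1,\dots,A_{t-1})$. Ties may be broken in any way. Her expected payoff is denoted by $b_t$.

### B. Learning with a Coordinator

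The coordinator commits to a mechanism. Agent $t$ sees the public history and decides whether to join before seeing her signal. If she joins, she pays a fee that depends on the public history, and then reports a signal privately. The coordinator draws a recommendation from a distribution that depends on the public history and all reports so far. The contract obliges her to follow it.

A mechanism is *feasible* if joining and reporting truthfully are optimal at every history of positive probability. Each agent acts once, so play after a deviation does not affect these conditions.

The coordinator loses nothing by charging each agent the largest fee she will accept. This is her expected payoff from the recommendation minus her expected payoff from acting alone, both conditional on the public history. A negative fee is a subsidy.

**Definition 1.** As in [1], a feasible mechanism with this fee is called *FPM* (feasible and profit maximizing, where the name refers only to the fee). It is *NT-FPM* if the fee is never negative.

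For an FPM mechanism, let $g_t=\mathbb E[A_tW]$ be agent $t$'s gross payoff. Her net payoff $n_t$ equals her outside option, which is the best expected payoff obtainable from $(A^{t-1},Y_t)$. For $\delta\in(0,1)$, the coordinator's profit is

$$R=\sum_{t\ge1}\delta^{t-1}(g_t-n_t)=-V_1+\sum_{t\ge1}\delta^{t-1}(g_t-\delta n_{t+1}),\tag{2}$$

where we used $n_1=V_1$.

**Definition 2.** An FPM mechanism is *optimal* if it maximizes $R$.

### C. Welfare

Write $\langle x\rangle=(1-\delta)\sum_{t\ge1}\delta^{t-1}x_t$. We compare

$$\mathrm{NSW}=\langle n\rangle,\qquad \mathrm{GSW}=\langle g\rangle,\qquad \mathrm{SW}_0=\langle b\rangle,\qquad \mathrm{FB}=\langle V\rangle.$$

These are net and gross social welfare with the coordinator, welfare without him, and first-best welfare. The paradox occurs when $\mathrm{NSW}<\mathrm{SW}_0$.

**Lemma 1.**

1. Every FPM mechanism has $V_1\le n_t\le V_t$ and $g_t\le\min\{V_t,n_{t+1}\}$. Also $b_t\le V_t$.
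2. Suppose earlier reports are truthful, and agent $t$ is recommended a best action from a fixed set given all $t$ reports. Then truthful reporting is optimal for her. If the set contains all actions, her fee is nonnegative, and we call this the *efficient rule*.
3. An optimal mechanism exists, and it has $R\ge0$.

*Proof:* See Appendix A.

## III. Harm from a Suboptimal Mechanism

Under an NT-FPM mechanism, every agent receives advice at least as good as what she could do alone. This does not protect the community.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a signal distribution with the following properties.

1. Every equilibrium without a coordinator has $\liminf_t b_t\ge1-\varepsilon$.
2. Some NT-FPM mechanism has $R>0$ and $g_t\le\varepsilon$ for all $t$.

*Proof:* See Appendix B.

In the example, a wrong herd on rejection is eventually corrected by conclusive good news. A wrong cascade on acceptance is permanent, but unaided agents rarely reach it. The coordinator waits until his evidence just justifies that cascade, starts it, and never ends it. Letting $\delta\to1$ shows that $\mathrm{SW}_0/\mathrm{NSW}$ is unbounded over NT-FPM mechanisms.

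## IV. Harm from the Optimal Mechanism

### A. The Z-Channel Baseline

Let a signal be either *good news* or *no news*. Good news has probability $\rho\in(0,1)$ when $W=1$ and probability zero when $W=-1$. With $q=1-\rho$, we have $V_t=1-q^t$.

Without a coordinator, agents strictly prefer to reject until one of them receives good news. Her acceptance then reveals the state. Hence $b_t=V_t$ and $\mathrm{SW}_0=\mathrm{FB}$.

### B. The Manufactured-Cascade Mechanism

Define

$$r_t=\frac{V_t}{V_{t+1}},\qquad \tau=\min\{t\ge1:r_t\ge\delta\}.$$

The sequence $r_t$ increases strictly from $1/(2-\rho)$ to $1$. The *manufactured-cascade* (MC) mechanism has two phases.

- For $t<\tau$, it recommends acceptance if an earlier agent accepted or the current report is good news. Otherwise it recommends rejection with probability $r_t$ and acceptance with probability $1-r_t$.
- For $t\ge\tau$, it recommends acceptance exactly when some report so far is good news.

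The unwarranted acceptances dilute the meaning of an acceptance just enough to leave a later agent with no news indifferent. The coordinator pays for them with subsidies, and recovers the cost in a single sale to agent $\tau$.

**Theorem 2.** For the Z-channel, the following hold.

1. The MC mechanism is optimal, with profit
$$R=\delta^{\tau-1}(V_\tau-V_1)-V_1\sum_{t<\tau}\delta^{t-1}(1-r_t).$$
2. Every optimal mechanism has $n_t=V_1$ for $t\le\tau$ and $g_t=r_tV_1$ for $t<\tau$. If $r_\tau\ne\delta$, it also has $n_t=V_t$ for $t>\tau$.
3. If $\delta>1/(2-\rho)$, every optimal mechanism leaves no agent better off than without a coordinator, leaves agents $2,\dots,\tau$ strictly worse off, and has $\mathrm{GSW}<\mathrm{SW}_0$. If $\delta<1/(2-\rho)$, every optimal mechanism has $\mathrm{NSW}=\mathrm{SW}_0$.
4. If $\delta=1-1/H$ for an integer $H\ge3$, optimal mechanisms satisfy
$$\lim_{\rho\to0}\frac{\mathrm{NSW}}{\mathrm{SW}_0}=\frac1H+2\Big(1-\frac1H\Big)^H.$$
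This tends to $2/e$ as $H\to\infty$.

*Proof:* See Appendix C.

Thus the first $\tau$ agents fare exactly as if they could observe nobody. The paradox also survives when good news is not quite conclusive.

**Corollary 1.** Fix $\rho$ and $\delta>1/(2-\rho)$, and let good news have probability $\eta>0$ when $W=-1$. For all sufficiently small $\eta$, every optimal mechanism and every equilibrium satisfy $\mathrm{NSW}<\mathrm{SW}_0$.

*Proof:* See Appendix C.

## V. A Welfare Guarantee

### A. The Binary Model

The sequence $V_t$ need not be concave. For binary symmetric signals, for example, $V_1=V_2<V_3$. It does satisfy the following strengthening of the subadditivity of total variation.

**Lemma 2.** For every signal distribution, $V_t/t$ is nonincreasing in $t$.

*Proof:* See Appendix D.

**Theorem 3.** For every signal distribution and every $\delta$, each optimal mechanism satisfies

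$$\mathrm{NSW}\ge\frac{\mathrm{FB}}{1+2\delta}\ge\frac{\mathrm{SW}_0}{1+2\delta}.$$

The same holds for a mechanism that maximizes profit among NT-FPM mechanisms.

*Proof:* See Appendix E.

At any date the coordinator could sell everything he knows. If he declines, his remaining fees must be worth at least as much. Each fee is matched by a rise in the next agent's outside option, since she can copy the agent who paid. He can therefore withhold information only when later agents will receive a comparable benefit.

No such guarantee holds without a coordinator. With weak binary symmetric signals, a cascade starts on the evidence of at most two net signals [2]. Then $\mathrm{SW}_0$ is small for every $\delta$, while $\mathrm{FB}\to1$ as $\delta\to1$. An optimal mechanism can thus multiply welfare by an arbitrarily large factor, but cannot divide it by more than $3$.

### B. Extension to General Decision Problems

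A *finite decision problem* has finitely many states, actions and signal values, any prior and payoff function, and conditionally i.i.d. signals. We shift payoffs so that the best uninformed action earns zero. The definitions of Section II and Lemma 1 carry over unchanged, apart from formula (1).

**Theorem 4.**

1. Theorem 3 holds for every finite decision problem in which $V_t/t$ is nonincreasing.
2. For every $\varepsilon>0$, there are such a problem and a discount factor for which $\mathrm{SW}_0/\mathrm{NSW}\ge3-\varepsilon$, for every equilibrium and every optimal mechanism.
3. Without the condition on $V_t/t$, this ratio can be arbitrarily large.

*Proof:* See Appendix F.

## VI. Numerical Analysis

For the Z-channel with $r_\tau\neq\delta$, Theorem 2 gives

$$\mathrm{SW}_0=\frac{\rho}{1-\delta q},\qquad \mathrm{NSW}=(1-\delta^\tau)\rho+\delta^\tau\Big(1-\frac{(1-\delta)q^{\tau+1}}{1-\delta q}\Big).$$

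| $\delta$ | $\rho$ | $\tau$ | $\mathrm{SW}_0$ | $\mathrm{NSW}$ | Loss |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 3 | 0.909 | 0.856 | 5.8% |
| 0.9 | 0.1 | 7 | 0.526 | 0.422 | 19.8% |
| 0.99 | 0.01 | 69 | 0.503 | 0.381 | 24.3% |

The first two rows use the discount factor of [1]. In the second row the agents lose $0.104$, while the coordinator's profit on the same scale is $(1-\delta)R\approx0.011$. About nine tenths of that loss is waste rather than a transfer.

## VII. Conclusion

A coordinator introduced to break cascades may find it most profitable to create them, even where learning would otherwise be efficient. His profit motive also limits the damage. In the binary model with a uniform prior, an optimal mechanism always preserves a third of the first-best gain, whereas voluntary participation and nonnegative fees guarantee no positive fraction.

The worst value of $\mathrm{SW}_0/\mathrm{NSW}$ over optimal mechanisms in that model lies in $[e/2,3]$. Our examples approaching $3$ use many states and actions, and it remains open whether the Z-channel is the worst binary case.

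## Appendix

### A. Proof of Lemma 1

1) An agent can use her own signal alone, or copy her predecessor. This gives $n_t\ge V_1$ and $n_{t+1}\ge g_t$. Every action considered at time $t$ is a randomized function of $Y^t$, so it earns at most $V_t$.

2) Given $Y^t$, the public history is independent of $W$. Under truthful reporting, the recommendation is therefore best in the fixed set given $(Y^t,A^{t-1})$. A misreport yields a randomized function of these variables with values in the same set, so it cannot do better. When the set contains all actions, the same comparison applies to the outside option.

3) Describe a mechanism by the probabilities $p_t(a^t\mid y^t)$ of action sequences given report sequences, subject to
$$\sum_{a_t}p_t(a^t\mid y^t)=p_{t-1}(a^{t-1}\mid y^{t-1}).$$
This set is compact in the product topology. Each truth-telling constraint, multiplied by the probability of the history and signal concerned, is a weak linear inequality. Each $g_t$ is linear, and each $n_t$ is a finite sum of maxima of linear functions. By discounting, $R$ and $\mathrm{NSW}$ are jointly continuous in the mechanism and the signal law. Hence a maximizer exists. Always using the efficient rule gives $R\ge0$. ∎

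### B. Proof of Theorem 1

*The signals.* Fix an integer $K\ge4/\varepsilon$. The alphabet is $\{\star,1,-1,\dots,-K\}$. Let $P_-(\star)=0$ and $P_-(1)=\alpha$, and let $P_-(-j)$ be proportional to $2^{-j}$.

For one value $\alpha_0$, this law has mean zero. The corresponding random walk then reaches $K+3$ within some fixed number of steps with probability greater than $1-\varepsilon$. By continuity, the same is true for some $\alpha<\alpha_0$, which we fix.

The mean is now negative, so $\sum_{y\ne\star}P_-(y)e^{\lambda y}<1$ for small $\lambda>0$. Choose such a $\lambda$ that also satisfies
$$\frac{\tanh(3\lambda/2)}{\tanh(K\lambda/2)}\le\frac4K.$$
Set $P_+(y)=P_-(y)e^{\lambda y}$ for $y\ne\star$, and give the remaining mass to $\star$.

We measure log-likelihood ratios in units of $\lambda$, so signal $y$ has ratio $y$. Let $\ell_t$ be the ratio of the history $A^{t-1}$, and let $m_t=\mathbb E[W\mid A^{t-1}]=\tanh(\lambda\ell_t/2)$.

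*Without a coordinator.* Fix an equilibrium, and let $\sigma$ be the first $t$ with $\ell_t<-1$. From time $\sigma$ on, agents reject until one sees $\star$, and her acceptance reveals the state. Each of these rejections lowers $\ell_t$ by a fixed amount. Hence $|m_t|\to1$ on $\{\sigma<\infty\}$.

We claim that $\ell_\sigma\ge-3$. An acceptance always leaves a nonnegative ratio, and a rejection a nonpositive one. A rejection at $\ell\ge-1$ comes either from a tie, with posterior ratio $0$, or from the tail $\{Y\le-j\}$, where $j=\max\{1,\lfloor\ell\rfloor+1\}$. By Jensen's inequality, the posterior ratio given a nonempty tail is at least
$$\ell+\mathbb E_-[Y\mid Y\le-j]\ge\ell-j-1\ge-3.$$
This proves the claim.

Next, $\lim_t\ell_t\ge K$ almost surely on $\{\sigma=\infty\}$, by the standard argument that limit beliefs lie in the cascade set [4]. Explicitly, let $\gamma(m)\ge0$ be the gain from seeing one signal at public mean $m$. It is continuous, and
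$$\mathbb E\gamma(m_t)=b_t-\mathbb E|m_t|\le\mathbb E|m_{t+1}|-\mathbb E|m_t|.$$
Summing shows that the martingale limit satisfies $\gamma(m_\infty)=0$. But $\gamma>0$ whenever $-\infty<\ell<K$, because the signals $-K$ and $\star$ then call for strictly opposite actions.

Optional stopping now gives
$$0\ge\mathbb P(\sigma=\infty)\tanh(K\lambda/2)-\tanh(3\lambda/2).$$
So $\mathbb P(\sigma=\infty)\le\varepsilon$. Since $b_t\ge\mathbb E|m_t|$, statement 1 follows.

*The mechanism.* Before time $\sigma$, recommend the equilibrium action for the reported signal. This is truthful and has zero fee. From time $\sigma$ on, track
$$S_t=\ell_\sigma+\sum_{\sigma\le j<t}Y_j.$$
Recommend rejection until the first $t$ at which $S_t\ge K$ or the report is $\star$. Recommend acceptance at that time and forever after.

The event of switching at time $t$ has posterior ratio at least $K$. Its complement therefore cannot raise the public ratio, which stays below $-1$ until the switch. During this phase, the outside option is to reject unless the signal is $\star$.

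An agent with $\star$ gets her best action by reporting it. For an agent with $y\ne\star$, all reports other than $\star$ lead to acceptance exactly when $S_t\ge K$, in which case $S_t+y\ge0$. This is at least as good as always rejecting. Always rejecting is in turn better than always accepting, which is what reporting $\star$ yields.

So this phase is truthful and its fees are nonnegative. The fee is positive whenever $S_t\ge K$ has positive conditional probability, which gives $R>0$. After the switch, the public ratio is at least $K$. Acceptance is then optimal for every signal, and the fee is zero.

Finally, $g_t\le n_{t+1}\le g_{t+1}$, and $g_t\le P_-(A_t=-1)$ by (1). On $\{\sigma=\infty\}$ only finitely many agents reject, because $\ell_t$ has a positive limit. On $\{\sigma<\infty\}$, under $P_-$, the switch occurs with probability at least $1-\varepsilon$. Hence $g_t\le\lim_s g_s\le\varepsilon$. ∎

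### C. Proofs of Theorem 2 and Corollary 1

Direct calculation gives

$$1-r_t=\frac{\rho q^t}{V_{t+1}},\qquad 1-qr_t=\frac{\rho}{V_{t+1}}.\tag{3}$$

*Upper bound.* For any FPM mechanism, put $x=P_-(A_t=-1)$ and $z=P_+(A_t=-1)$. Under $P_+$, the first $t$ signals are all no news with probability $q^t$. Conditional on this event, $A_t$ has the same law as under $P_-$. Thus $z\ge q^tx$.

By (1), $g_t=x-z$. Agent $t+1$ could reject exactly when her predecessor rejected and she has no news, so $n_{t+1}\ge x-qz$. By (3),
$$r_t(x-qz)-(x-z)=\frac{\rho}{V_{t+1}}(z-q^tx)\ge0.$$
Hence $g_t\le r_tn_{t+1}$, and (2) gives

$$R\le-V_1+\sum_{t\ge1}\delta^{t-1}(r_t-\delta)\,n_{t+1}.\tag{4}$$

Since $V_1\le n_{t+1}\le V_{t+1}$, the right side is maximized by taking $n_{t+1}=V_1$ for $t<\tau$ and $n_{t+1}=V_{t+1}$ for $t\ge\tau$.

*The MC mechanism is truthful.* Let $t<\tau$. After an acceptance, the report does not affect the recommendation. After only rejections, an agent with good news wants to accept and an agent with no news wants to reject. The recommendation then uses no hidden information, and truthful reporting maximizes the probability of the wanted action. For $t\ge\tau$, apply Lemma 1.

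*It attains the bound.* By (1), summing over histories $h$ of length $t$,
$$n_{t+1}=\sum_h\big(P_-(h)-qP_+(h)\big)^+.$$
Let $t<\tau$. The history of only rejections has
$$P_-(h)=r_1\cdots r_t=\frac{V_1}{V_{t+1}},\qquad P_+(h)=q^tP_-(h),$$
so it contributes $V_1$. The history whose first acceptance is at time $j$ has
$$P_-(h)=\frac{V_1}{V_j}(1-r_j),\qquad P_+(h)=\frac{V_1}{V_j}q^{j-1}(1-qr_j),$$
so by (3) it contributes zero. Thus $n_{t+1}=V_1$ and $g_t=r_tV_1$.

For $t\ge\tau$ we have $g_t=V_t$, and $g_t\le r_tn_{t+1}$ forces $n_{t+1}=V_{t+1}$. So the MC mechanism attains the maximum in (4). Substituting these values into (2) proves statement 1.

*Consequences.* Every optimal mechanism must attain equality term by term, which proves statement 2. Statement 3 follows because $\tau\ge2$ exactly when $\delta>r_1=1/(2-\rho)$.

For statement 4, strict concavity of $1-q^t$ gives $r_t>t/(t+1)$, and $r_t\to t/(t+1)$ as $\rho\to0$. So for small $\rho$ we have $\tau=H-1$ and $r_\tau>\delta$. Since $V_t/\rho\to t$ and $V_t/\rho\le t$, dominated convergence gives
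$$\frac{\mathrm{SW}_0}{\rho}\to H,\qquad \frac{\mathrm{NSW}}{\rho}\to1-\delta^{H-1}+\delta^{H-1}(2H-1)=1+2H\delta^H.$$
This proves the theorem. ∎

*Proof of Corollary 1.* Use the first phase of the MC mechanism, followed by the efficient rule for the perturbed channel. The preferences used above for $t<\tau$ are strict, so this mechanism is truthful for small $\eta$. For each fixed $t$, the efficient rule agrees with that of the Z-channel once $\eta$ is small. Hence its profit tends to the Z-channel optimum.

By the compactness and continuity in Appendix A, every limit point of optimal mechanisms as $\eta\to0$ is optimal for the Z-channel. It therefore has $\mathrm{NSW}<\mathrm{FB}$.

Without a coordinator, for fixed $t$ and small $\eta$, the first $t$ agents strictly prefer to follow the Z-channel strategies. So $\mathrm{SW}_0$ tends to the Z-channel value of $\mathrm{FB}$. The two limits give the claim. ∎

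### D. Proof of Lemma 2

For a string $z$ of $t$ signals, write $P_\pm(z)$ for its product probabilities. Let $\chi$ be the indicator of the set of strings of $t+1$ signals on which $P_+>P_-$. It is symmetric in its arguments. Define
$$\alpha(z)=\sum_yP_+(y)\chi(z,y),\qquad \beta(z)=\sum_yP_-(y)\chi(z,y).$$
The set $\{y:\chi(z,y)=1\}$ is an upper level set of the likelihood ratio, so $\alpha(z)\ge\beta(z)$.

We have
$$V_{t+1}=\sum_z\big(P_+(z)\alpha(z)-P_-(z)\beta(z)\big),\qquad V_t=\sum_z\big(P_+(z)-P_-(z)\big)^+.$$
Treating separately the strings with $P_+(z)\ge P_-(z)$ and the others gives

$$V_{t+1}-V_t\le\sum_z\min\{P_+(z),P_-(z)\}\,\big(\alpha(z)-\beta(z)\big).\tag{5}$$

Let $P_\theta$ be the product law with marginal $\theta P_++(1-\theta)P_-$. Differentiate $\mathbb E_\theta\chi$ in $\theta$, as in the Margulis–Russo formula, and use symmetry:
$$V_{t+1}=\mathbb E_1\chi-\mathbb E_0\chi=(t+1)\int_0^1\sum_zP_\theta(z)\big(\alpha(z)-\beta(z)\big)\,d\theta.$$
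The weighted AM–GM inequality, applied in each coordinate, gives
$$P_\theta(z)\ge P_+(z)^\theta P_-(z)^{1-\theta}\ge\min\{P_+(z),P_-(z)\}.$$
With (5), this yields $V_{t+1}\ge(t+1)(V_{t+1}-V_t)$. Equivalently, $V_{t+1}/(t+1)\le V_t/t$. ∎

### E. Proof of Theorem 3

Fix $s\ge1$. The coordinator could keep his mechanism for agents $1,\dots,s-1$ and use the efficient rule from agent $s$ on. This leaves earlier fees and incentives unchanged. By Lemma 1 it is feasible and its new fees are nonnegative, so it also preserves the NT-FPM property. Agent $s$ would pay $V_s-n_s$ in expectation.

Optimality and $g_t\le n_{t+1}$ therefore give
$$V_s-n_s\le\sum_{t\ge s}\delta^{t-s}(n_{t+1}-n_t)=-n_s+(1-\delta)\sum_{t\ge s}\delta^{t-s}n_{t+1}.$$
The first $s$ agents have $n_t\ge V_1$, so
$$\mathrm{NSW}\ge(1-\delta^s)V_1+\delta^sV_s.$$
By Lemma 2, $V_1\ge V_s/s$. Also $1-\delta^s\ge s(1-\delta)\delta^{s-1}$. Hence

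$$\mathrm{NSW}\ge\delta^{s-1}V_s\qquad\text{for every }s\ge1.\tag{6}$$

Now take $s=\lfloor1/(1-\delta)\rfloor$ and $x=(1-\delta)s$, so that $x\in(\delta,1]$. Bound the terms of $\mathrm{FB}$ with $t\le s$ by (6), and the others by $V_t\le tV_s/s$:
$$\mathrm{FB}\le x\,\mathrm{NSW}+\frac{V_s}{s}\,\delta^s\Big(s+\frac1{1-\delta}\Big)\le\Big(x+\delta+\frac\delta x\Big)\mathrm{NSW}.$$
Since $(1-x)(x-\delta)\ge0$, we have $x+\delta/x\le1+\delta$. Thus $\mathrm{FB}\le(1+2\delta)\mathrm{NSW}$. Lemma 1 gives $\mathrm{SW}_0\le\mathrm{FB}$. ∎

### F. Proof of Theorem 4

Appendix E uses only Lemma 1 and the monotonicity of $V_t/t$, which proves statement 1.

For the other statements we build problems in which an early sale discloses a key, and the key lets outsiders improve on every later recommendation. The key is hidden by Shamir's secret sharing [16].

**Lemma 3.** Fix $\delta$, integers $3\le m\le N$, and numbers $0<F_1<\dots<F_N$. Put $F_t=F_N$ for $t>N$, and define
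$$E=\sum_{t\ge1}\delta^{t-1}\max\Big\{(1-\delta)F_1,\ \max_{1\le k\le t}(F_k-\delta F_{k+1})\Big\},$$
$$L=(1-\delta^{m-1})F_1+(1-\delta)\sum_{t\ge m}\delta^{t-1}F_t.$$
If $L>E$, there is a sequence of finite decision problems along which $\mathrm{SW}_0\to\langle F\rangle$ and $\limsup\mathrm{NSW}\le L$, for any choice of equilibria and optimal mechanisms. If $F_t/t$ is strictly decreasing, then all but finitely many of these problems have $V_t/t$ nonincreasing.

We first deduce the theorem. Let $\delta=1-1/H$, with the integer $H$ tending to infinity.

*Statement 2.* Let $G_t=\delta^{1-t}$ for $t\le H$, and $G_t=\delta^{1-H}t/H$ for $t\ge H$. Take $N=H^2$ and
$$F_t=\frac1H+\min\Big\{\frac t{\sqrt H},\,G_t\Big\},\qquad t\le N.$$
Since $G_t/t$ is nonincreasing, $F_t/t$ is strictly decreasing.

For $k<H$, both arguments of the minimum grow by a factor of at least $1/\delta$ from $k$ to $k+1$. So $F_k-\delta F_{k+1}\le(1-\delta)F_1$. For $k\ge H\ge8$, this difference is positive and nondecreasing in $k$. Telescoping gives
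$$E\le F_1+\delta^{H-1}F_H\to1.$$

Moreover, $F_{\lceil xH\rceil}$ tends to $e^x$ for $0<x\le1$, and to $ex$ for $x\ge1$. By dominated convergence,
$$\langle F\rangle\to1+\int_1^\infty xe^{1-x}\,dx=3.$$
For $m=\lceil xH\rceil$ with $x>1$, we similarly get $L\to(1+x)e^{1-x}$. Choose $x$ so that this limit is slightly above $1$, fix a large $H$, and apply Lemma 3.

*Statement 3.* For an integer $j\ge2$, take $N=jH$, $m=(j-1)H$, and $F_t=\delta^{1-t}\min\{1,t/\sqrt H\}$ for $t\le N$. Then $F_k\le\delta F_{k+1}$ for $k<N$, so $E\le F_1+1\to1$. Also $L\to2$ and $\langle F\rangle\to j+1$. Lemma 3 gives a lower bound on the ratio that approaches $(j+1)/2$, and $j$ is arbitrary.

*Proof of Lemma 3.* Let $\mathbb F$ be a field with $Q$ elements. The state has the following independent uniform components:

- a password $\omega\in\mathbb F$;
- a function $\varphi:\mathbb F\setminus\{0\}\to\mathbb F$;
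- two vectors $\kappa=(\kappa_m,\dots,\kappa_N)$ and $\kappa'$ in $\prod_{k=m}^N\mathbb F^{2k}$.

A signal is $(\omega,i,\varphi(i),\kappa+i\kappa')$, with a uniform nonzero index $i$. We call its last component a *share*. A single signal is independent of $\kappa$, while two shares with distinct indices determine the line $(\kappa,\kappa')$.

There are three kinds of action.

- A *password guess* pays $F_1-1/Q$ if correct.
- An *open action of level* $k$, for $1\le k<m$, names $k$ signals with distinct indices. It is valid if all of them are possible in the true state.
- A *sealed action of level* $k$, for $m\le k\le N$, names a vector $c\in\mathbb F^{2k}$. It is valid if $c-\kappa_k$ lists $k$ pairs $(i,\varphi(i))$ with distinct indices.

A valid action of level $k$ pays $F_k$. Invalid actions and wrong guesses pay zero.

Below, $o(1)$ refers to $Q\to\infty$ with $t$ fixed, uniformly over mechanisms and equilibria. Payoffs are bounded, so these errors also vanish in discounted sums.

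*Step 1: the value of signals.* Given $t$ signals and $(\omega,\kappa,\kappa')$, a valid action of level above $t$ requires a value of $\varphi$ at an unseen index. It therefore succeeds with probability at most $1/Q$. With distinct indices, level $\min\{t,N\}$ is achievable. Hence $V_t\to F_t$. The best uninformed payoff is $o(1)$, so normalizing it to zero changes no limit.

Suppose $F_t/t$ is strictly decreasing. For large $Q$, the inequality $V_{t+1}/(t+1)\le V_t/t$ holds for $t<N$ by convergence. For $t\ge N$, split the signals into blocks of length $N$. The maximal payoff is achieved unless every block repeats an index, so
$$V_{t+1}-V_t\le F_N\Big(\frac{N^2}{Q-1}\Big)^{\lfloor t/N\rfloor}.$$
For large $Q$, this is at most $V_t/t$ simultaneously for all $t\ge N$, as required.

*Step 2: an outside strategy.* Say that the key is *exposed* once a valid open action of level at least $2$ has been taken. Agent $t+1$ can proceed as follows.

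She looks for an earlier open action whose first two shares define a line through her own share. If she finds one and $A_t$ has level $k<N$, she treats that line as $(\kappa,\kappa')$. She extracts the $k$ pairs from $A_t$, adds her own, and submits the corresponding action of level $k+1$. Otherwise she copies $A_t$.

Her index is independent of the state and the history, and two distinct lines agree at no more than one index. So, outside an event of probability $o(1)$:

- she earns at least the payoff of $A_t$;
- she earns $F_{k+1}$ if the key is exposed by time $t$ and $A_t$ is valid of level $k$.

*Step 3: no coordinator.* For large $Q$, agent 1 strictly prefers to name her signal. Agent 2 can append her own, so $b_2\ge F_2-o(1)$.

Suppose $b_t\ge F_t-o(1)$ with $t\le N$. By Step 1 and the strict increase of $F$, the action $A_t$ is valid of level $t$ with probability $1-o(1)$. In particular, $A_2$ exposes the key with probability $1-o(1)$. Step 2 then gives $b_{t+1}\ge F_{t+1}-o(1)$. After time $N$, agents can copy. Thus $\mathrm{SW}_0\to\langle F\rangle$.

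*Step 4: a mechanism that hides the key.* Always recommend a best password guess or sealed action given all reports. This is truthful by Lemma 1. For large $Q$, it recommends the password when $t<m$. When $m\le t\le N$ and the indices are distinct, it recommends a valid sealed action of level $t$. We break ties by listing the pairs in order of arrival.

For $t<N$, on the event that the indices are distinct, the history is a function of $\omega$, the pairs, and the $\kappa_k$ with $k\le t$. These variables and the next signal are jointly independent of the $\kappa_k$ with $k>t$. So agent $t+1$, acting alone, produces a valid sealed action of level above $t$ with probability $o(1)$. The same is true of a valid open action of level at least $2$, since that would determine $\kappa_N$.

Hence $n_{t+1}\le g_t+o(1)$. This also holds for $t\ge N$, where $g_t\to F_N$. By (2), the mechanism has $R+V_1\ge L-o(1)$.

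*Step 5: optimal mechanisms hide the key.* Take any FPM mechanism, and let $\pi$ be the probability of exposure before time $m$. Let $D_t$ be the payoff of $A_t$ minus $\delta$ times the payoff of the strategy in Step 2. Then $g_t-\delta n_{t+1}\le\mathbb E D_t$. Outside an event of probability $o(1)$, Steps 1 and 2 give the following bounds.

- If there is no exposure before $m$, then $D_t\le(1-\delta)F_1$ for $t<m$, and $D_t\le(1-\delta)F_t$ for $t\ge m$.
- If there is exposure before $m$, then $D_t\le F_k-\delta F_{k+1}$ when exposure has occurred by time $t$ and $A_t$ is valid of level $k\le t$. In all other cases $D_t\le(1-\delta)F_1$.

Summing and using (2),
$$R+V_1\le\pi E+(1-\pi)L+o(1).$$
Since $L>E$, Step 4 shows that every optimal mechanism has $\pi=o(1)$. It follows that $g_t\le F_1+o(1)$ for $t<m$, so $\mathrm{GSW}\le L+o(1)$. Finally, $\mathrm{NSW}\le\mathrm{GSW}$ because $R\ge0$. ∎
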